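# On the limits of local estimation in tomography from photon counts

Claude

*Autonomous unpublished manuscript*

We study the estimation of a bounded planar image $f$ at an interior point $x$ from transmitted photons. Under uniform illumination the data form a Poisson process of lines with intensity $ne^{-Rf}$, where $Rf$ is the Radon transform. In the usual linear model, smoothness $\beta$ at $x$ gives the mean-squared error $n^{-2\beta/(2\beta+3)}$, however irregular $f$ is elsewhere. We prove that this fails for photon counts: with no global smoothness the minimax risk is $n^{-2\beta/(2\beta+4)+o(1)}$. We determine the minimax exponent under global Hölder and $L_2$ smoothness conditions. On Hölder balls it has infinitely many phase transitions. When the global smoothness is given, a data-driven estimator satisfies an oracle inequality and adapts to $\beta$. Adaptation to local and global smoothness together is impossible, by a power of $n$.

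*Keywords:* adaptive methods; Beer–Lambert law; minimax rates; nonlinear functionals; Radon transform

## 1. Introduction

Every X-ray through a point $x$ also crosses distant parts of the object. One would nevertheless like the accuracy of reconstruction at $x$ to depend only on the regularity of the image near $x$.

Cavalier (2001) studied local adaptation in the model of Korostelev and Tsybakov (1991), where $Rf$ is observed with additive Gaussian errors at $n$ random design points. For every bounded, compactly supported $f$, he bounded the risk of a data-driven estimator by the best compromise between the bias at $x$ and a variance term that does not involve the smoothness of $f$. With a smooth filter, this compromise gives a locality principle. In the plane, smoothness $\beta$ at $x$ yields the rate $n^{-2\beta/(2\beta+3)}$ for any bounded surroundings, up to a logarithm if $\beta$ is unknown. Later work on pointwise adaptation, such as Abhishek and Arya (2020) and Brenner Miguel and Steck (2023), also treats data whose mean or density is linear in $f$.

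Cavalier stressed the interest of realistic observation schemes. A scanner counts photons, and a photon travelling along a line survives with probability $e^{-Rf}$. The linear model comes from taking logarithms of counts. Since the logarithm does not commute with averaging over a detector cell, this creates artefacts, known as the nonlinear partial volume effect and the exponential edge-gradient effect (Glover and Pelc 1980; Joseph and Spital 1981; Lionheart *et al.* 2017). These are attributed to the finite size of sources and detectors. One might therefore expect the locality principle to hold if the exact line of each photon were recorded.

We show that it does not. A fine texture, far from $x$ and aligned with the lines through $x$, can imitate a smooth bump at $x$ so well that no procedure tells them apart. We find the resulting minimax exponent. The linear exponent survives exactly when the global $L_2$ smoothness is at least $1/(4\beta+6)$. Below this threshold, the exponent is determined by coincidences of $k$ photons on nearly identical lines. On Hölder balls, the relevant $k$ increases through the integers as the global smoothness decreases to zero. To our knowledge, this loss of locality has not been identified before.

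The problem is related to the estimation of integral functionals of a density, where the rate has a single elbow (Bickel and Ritov 1988; Birgé and Massart 1995), and to the localized problem of Kennedy *et al.* (2024). Our upper bound borrows the Haar expansion of Kerkyacharian and Picard (1996) and the truncation of higher-order terms of Robins *et al.* (2008). The bandwidth is selected as in Lepskii (1990), Lepski *et al.* (1997) and Cavalier (2001).

Our lower bound uses priors with matching moments, an idea found in Lepski *et al.* (1999); see Aronow and Lopatto (2026) for a recent use in a model with a rough nuisance function. The new difficulty is that the moments to be matched are those of $e^{-Rf}$, while $f$ must remain smooth near $x$. We overcome it by a construction in the spirit of classical spectral factorization.

Section 2 gives the estimator and the results. Theorem 1 is an oracle inequality, Theorem 2 gives the minimax exponent, and Theorem 3 shows that full adaptation is impossible. The proofs are in Section 3.

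## 2. Model and results

Let $s_\theta=(\cos\theta,\sin\theta)$. We write $\ell=(\theta,u)$ for the line $\{y:\langle y,s_\theta\rangle=u\}$, and $Rf(\ell)$ for the integral of $f$ over it. The set $\mathcal Z=[0,\pi)\times[-1,1)$ carries the probability measure $d\mu=d\theta\,du/(2\pi)$. Let $B(L)$ be the class of Borel functions $0\le f\le L$ that vanish outside the unit disc. We observe

$$N=\text{a Poisson process on }\mathcal Z\text{ with intensity }np\,d\mu,\qquad p=e^{-Rf}.\tag{1}$$

We call $n$ the dose. Note that $e^{-2L}\le p\le1$.

For $0\le\gamma\le\sigma<1/2$, let $G(\gamma,\sigma)$ consist of the $f\in B(L)$ such that, for all $y\neq0$,

$$\sup|f(\cdot+y)-f|\le L|y|^\gamma,\qquad \|f(\cdot+y)-f\|_2\le3L|y|^\sigma .\tag{2}$$

Thus $G(0,0)=B(L)$, and $G(\gamma,\gamma)$ is a Hölder ball. Images in $B(L)$ with total variation at most $9L$ belong to every $G(0,\sigma)$.

Fix $x$ with $|x|<1$, and fix $0<\rho<1-|x|$. For $\beta>0$ with $\beta\ge\gamma$, let $\Sigma(\beta,\gamma,\sigma)$ consist of the $f\in G(\gamma,\sigma)$ for which some polynomial $P$ of degree at most $\beta$ satisfies

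$$|f(y)-P(y)|\le L|y-x|^\beta,\qquad |y-x|\le\rho.\tag{3}$$

These restrictions on the parameters hold throughout, and $n$ is assumed large. The positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $f$ or the bandwidth.

The following standard fact is in Natterer (1986).

**Lemma 1 (Projection theorem).** *For $f\in L_1(\mathbb R^2)$, the Fourier transform of $Rf(\theta,\cdot)$ at $r$ equals $\hat f(rs_\theta)$.*

Let $\chi$ be smooth, even, compactly supported and equal to one near zero. For $0<\delta\le1$ define

$$K(v)=\frac1{2\pi}\int|r|\chi(r)e^{irv}dr,\qquad K_\delta(\theta,u)=\delta^{-2}K\Big(\frac{u-\langle x,s_\theta\rangle}\delta\Big).$$

Integration by parts gives $|K(v)|+|K'(v)|\le C/(1+|v|)$. Hence, on $\mathcal Z$,

$$\|K_\delta\|_\infty\le C\delta^{-2},\qquad\|K_\delta\|_2\le C\delta^{-3/2},\qquad\|\nabla K_\delta\|_2\le C\delta^{-5/2}.\tag{4}$$

By Lemma 1,

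$$f_\delta(x):=\int K_\delta\,Rf\,d\mu=\int f(x-\delta y)\Phi(y)\,dy,\qquad\hat\Phi(\xi)=\chi(|\xi|).$$

The function $\Phi$ is a Schwartz function with integral one, and its moments of positive order vanish. In (3) the coefficients of $P$ are bounded, since $f$ is bounded. So (3) holds on all of $\mathbb R^2$ with a larger constant, and

$$|f_\delta(x)-f(x)|\le C\delta^\beta,\qquad f\in\Sigma(\beta,\gamma,\sigma).\tag{5}$$

In the linear regression model, $n^{-1}\sum_iK_\delta(\ell_i)Y_i$ is unbiased for $f_\delta(x)$ and has variance at most $C/(n\delta^3)$. Together with (5), this is the locality principle. In model (1), $f_\delta(x)=-\int K_\delta\log p\,d\mu$ is a nonlinear functional of the intensity. We now construct an estimator $\bar f_\delta$ of it.

Let $\mathcal Q_j$ be the partition of $\mathcal Z$ into $2^j\times2^j$ equal rectangles, and let $\Pi_j$ be the operator of averaging over these cells.

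*The case $\gamma=0$.* Let $j$ be the largest integer with $n4^{-j}\ge e^{2L}\log n$. With $c_E$ denoting Euler's constant, put

$$\bar f_\delta=\sum_{Q\in\mathcal Q_j}Y_Q\int_QK_\delta\,d\mu,\qquad Y_Q=\log(n4^{-j})+c_E-\sum_{i=1}^{N(Q)}\frac1i .$$

This kind of correction to the logarithm of a count goes back to Grassberger (1988). The corresponding error level is

$$v_n(\delta)=(n\delta^3)^{-1/2}+\delta^{-2}\Big(\frac{\log n}n\Big)^{1/2+\sigma}.\tag{6}$$

*The case $\gamma>0$.* Let $k_0=\lceil2/\gamma\rceil$. By labelling its points at random, split $N$ into independent processes $N^0,\dots,N^{k_0}$ with dose $n'=n/(k_0+1)$. Define the histogram $\hat p_j^r$ to be $4^jN^r(Q)/n'$ on $Q\in\mathcal Q_j$. Choose $J$ with $4^J\le n<4^{J+1}$, and put

$$\hat d_0^r=\hat p_J^r,\qquad\hat d_i^r=\hat p_{J+i}^r-\hat p_{J+i-1}^r\quad(i\ge1).$$

Let $\tilde p$ be $\hat p^0_{\lfloor J/2\rfloor}$ truncated to $[e^{-2L},1]$. Write $\sum_{k=0}^{k_0}c_k(\ell)t^k$ for the Taylor polynomial of degree $k_0$ of $-\log t$ at $\tilde p(\ell)$. The functions $c_k$ are uniformly bounded.

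Suppose that $\mathbf i\in\{0,1,\dots\}^k$ has $m\ge2$ non-zero entries. List the corresponding scales $2^{-J-i_r}$ as $h_1\le\dots\le h_m$, and set

$$\mathsf B(\mathbf i)=\delta^{-2}(h_1h_2)^{1/2+\sigma}(h_3\cdots h_m)^\gamma,\qquad \mathsf S(\mathbf i)=\frac{\delta^{-3/2}n^{-m/2}}{h_2\cdots h_m}.$$

These will bound the size of a term and the standard deviation of its estimator. Let $\mathcal I_k$ be the finite set of such $\mathbf i$ with $\mathsf S(\mathbf i)\le\mathsf B(\mathbf i)$. Define $\bar f_\delta=\int c_0K_\delta\,d\mu+\sum_{k=1}^{k_0}\hat I_k$, where

$$\hat I_k=\frac k{n'}\int c_kK_\delta\prod_{r=2}^k\hat d_0^r\,dN^1-(k-1)\int c_kK_\delta\prod_{r=1}^k\hat d_0^r\,d\mu+\sum_{\mathbf i\in\mathcal I_k}\int c_kK_\delta\prod_{r=1}^k\hat d_{i_r}^r\,d\mu.\tag{7}$$

For any $\gamma\ge0$ and $k\ge1$, write

$$a_k=1+2\sigma+(k-2)\gamma,\qquad\bar h_k=(\delta n^{-k})^{1/(2(a_k+k-1))}.$$

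For $\gamma>0$ the error level is

$$v_n(\delta)=\max_{1\le k\le k_0}\delta^{-2}\,\bar h_k^{\,a_k}.\tag{8}$$

The term $k=1$ is $(n\delta^3)^{-1/2}$, as in the linear model. Both (6) and (8) decrease in $\delta$, and they change by a bounded factor when $n$ or $\delta$ does.

**Lemma 2.** *If $\delta\le1$ and $n\delta^3\ge(\log n)^2$, then for all $f\in G(\gamma,\sigma)$,*

$$E_f(\bar f_\delta-f_\delta(x))^2\le Cv_n^2(\delta).$$

To select the bandwidth, consider the grid

$$\Delta_n=\{2^{-j}:n^{-1/3}(\log n)^2\le2^{-j}\le1\}.$$

Split $N$ into $\lceil16\log n\rceil$ independent processes of equal dose. Compute $\bar f_\delta$ from each of them, and let $\tilde f_\delta$ be a median of the results. Put $\tilde v(\delta)=C_1v_{n/\log n}(\delta)$, with $C_1$ a sufficiently large constant, and

$$\bar\delta=\max\{\delta\in\Delta_n:|\tilde f_\delta-\tilde f_\eta|\le4\tilde v(\eta)\text{ for all }\eta\in\Delta_n,\ \eta<\delta\}.$$

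The estimator $f^*(x)$ is $\tilde f_{\bar\delta}$ truncated to $[0,L]$. It uses $L,\gamma,\sigma$, but not $\beta$.

**Theorem 1.** *For every $f\in G(\gamma,\sigma)$,*

$$E_f(f^*(x)-f(x))^2\le C\min_{\delta\in\Delta_n}\Big\{\sup_{0<\eta\le\delta}(f_\eta(x)-f(x))^2+v^2_{n/\log n}(\delta)\Big\}.$$

On $G(0,1/4)$, which covers images of bounded variation, the last term is of order $\log n/(n\delta^3)$ throughout the grid. For these images an inequality of Cavalier's form therefore remains valid for photon counts. On $B(L)$ there is an additional term, of order $1/(n\delta^4)$ up to logarithms. Our main result shows that the powers of $n$ produced by the additional terms are unavoidable.

Define

$$D_k=\frac{2\beta+3}k+\Big(1-\frac1k\Big)\frac{2\beta+4}{a_k},\qquad D=\sup_{k\ge1}D_k,\qquad\sigma^*=\frac1{4\beta+6}.$$

Direct calculation shows that

$$\delta^{-2}\bar h_k^{\,a_k}\le\delta^\beta\iff n\ge\delta^{-D_k},\tag{9}$$

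with equality on both sides together. For $k\ge2$, $D_k>D_1$ if and only if $(2\beta+4)/a_k>2\beta+3$. It follows that $2\beta+3\le D\le2\beta+4$, and that $D>2\beta+3$ exactly when $\sigma<\sigma^*$. If $\gamma>0$, the supremum is attained. If $\gamma=0$, then

$$D=\max\Big\{2\beta+3,\ \frac{2\beta+4}{1+2\sigma}\Big\}.$$

For a class $\Sigma$, let $\mathcal R_n(\Sigma)=\inf_{\hat T}\sup_{f\in\Sigma}E_f(\hat T-f(x))^2$. The infimum is over all estimators in model (1), randomized or not.

**Theorem 2.** *For $\Sigma=\Sigma(\beta,\gamma,\sigma)$,*

$$\mathcal R_n(\Sigma)=n^{-2\beta/D+o(1)}.$$

*More precisely:*

(i) *If $0<\gamma<\sigma$, or if $\sigma>\sigma^*$, then $c\le n^{2\beta/D}\mathcal R_n(\Sigma)\le C$.*

(ii) *If $0<\gamma=\sigma$ and $D=D_k$, then $c(\log n)^{-2k}\le n^{2\beta/D}\mathcal R_n(\Sigma)\le C$.*

(iii) *If $\gamma=0$, then $c_\epsilon n^{-\epsilon}\le n^{2\beta/D}\mathcal R_n(\Sigma)\le C(\log n)^2$ for every $\epsilon>0$.*

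*For every $\beta$, the maximal risk of $f^*(x)$ over $\Sigma$ is at most $C(\log n/n)^{2\beta/D}$ in cases (i) and (ii), and at most $(\log n)^2$ times this in case (iii).*

For $\gamma=\sigma=0$ we obtain $D=2\beta+4$. Thus the locality principle fails by a power of $n$.

On Hölder balls, where $\gamma=\sigma$,

$$D_k=\frac{(2\beta+4)(1+\gamma)}{1+k\gamma}-\frac1k.$$

Here $D_{k+1}\ge D_k$ if and only if $\gamma\le\gamma_k$, where $\gamma_k$ is the unique positive root of

$$\Big(\gamma+\frac1k\Big)\Big(\gamma+\frac1{k+1}\Big)=(2\beta+4)\gamma(1+\gamma).$$

These roots decrease strictly from $\gamma_1=\sigma^*$ to zero. On $(\gamma_k,\gamma_{k-1})$ the supremum is attained by $D_k$ alone, so there are infinitely many phase transitions. For $\beta=1$ the first three are at $\gamma=0.1$, $0.0313\ldots$ and $0.0151\ldots$

The estimator $f^*(x)$ needs the global parameters. This requirement cannot be removed.

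**Theorem 3.** *Let $\sigma<1/(4\beta+6)$ and $\beta'\ge\beta$. Put $\Sigma_1=\Sigma(\beta,0,1/4)$ and $\Sigma_2=\Sigma(\beta',\gamma,\sigma)$. Then*

$$\mathcal R_n(\Sigma_1\cup\Sigma_2)\ge c\,n^{-2\beta/D_2}(\log n)^{-4},\qquad D_2=\beta+\frac32+\frac{\beta+2}{1+2\sigma}.$$

*If $\beta'/(2\beta'+4)>\beta/D_2$, this exceeds both $\mathcal R_n(\Sigma_1)$ and $\mathcal R_n(\Sigma_2)$ by a positive power of $n$. No estimator then attains the minimax exponent on both classes.*

The last condition holds for all large $\beta'$. For $\sigma=0$ it reads $\beta'>8\beta/7$. In the linear model, adaptation over the same classes costs at most a logarithm.

The lower bounds apply to any grouping of the photons into detector cells. By thinning, they also apply to any illumination bounded by $n\mu$. They do not cover illumination concentrated on finitely many ideal lines. We have not determined the exact logarithmic factor in (ii) or the subpolynomial factor in (iii).

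## 3. Proofs

We begin with the regularity of the intensity.

**Lemma 3.** *Let $f\in G(\gamma,\sigma)$ and $h=2^{-j}$. For $F=Rf$ and for $F=p$,*

$$\|F-\Pi_jF\|_\infty\le Ch^\gamma,\qquad\|F-\Pi_jF\|_2\le Ch^{1/2+\sigma}.$$

**Proof.** Parametrize a line by $us_\theta+ts_{\theta+\pi/2}$, where only $|t|\le1$ matters. For two lines in one cell, corresponding points are within $Ch$ of each other. This gives the first bound for $Rf$.

For $T\ge1$, average the square of the second condition in (2) over $|y|\le1/T$. By Plancherel's formula,

$$\int_{|\xi|>T}|\hat f|^2\le CT^{-2\sigma}.$$

Let $g$ be the convolution of $f$ with a smooth, compactly supported mollifier of width $h$. Lemma 1 and summation over dyadic annuli, using $\sigma<1/2$, give

$$\|R(f-g)\|_2^2\le C\int\frac{\min(1,h^2|\xi|^2)}{|\xi|}|\hat f(\xi)|^2d\xi\le Ch^{1+2\sigma},\qquad\|g\|_{H^{1/2}}^2\le Ch^{2\sigma-1}.$$

Lemma 1 also gives $\|\partial_uRg\|_2\le C\|g\|_{H^{1/2}}$. Moreover,

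$$\partial_\theta Rg=\sin\theta\,\partial_uR(y_1g)-\cos\theta\,\partial_uR(y_2g).$$

Multiplication by a coordinate is bounded in $H^{1/2}$ on functions supported in a fixed disc. Hence $\|\nabla Rg\|_2\le Ch^{\sigma-1/2}$. Poincaré's inequality on each cell yields

$$\|Rf-\Pi_jRf\|_2\le\|R(f-g)\|_2+Ch\|\nabla Rg\|_2\le Ch^{1/2+\sigma}.$$

The bounds for $p$ follow because $e^{-t}$ is Lipschitz on $[0,\infty)$. $\square$

**Proof of Lemma 2.** *Case 1: $\gamma=0$.* Let $\xi$ be Poisson with mean $m$, and let $H_\xi=\sum_{i=1}^\xi1/i$. From $H_\xi=\int_0^1(1-t^\xi)(1-t)^{-1}dt$ we get

$$EH_\xi=\int_0^m\frac{1-e^{-t}}t\,dt=\log m+c_E+\int_m^\infty\frac{e^{-t}}t\,dt.$$

The Poisson Poincaré inequality states that $\operatorname{var}F(\xi)\le mE(F(\xi+1)-F(\xi))^2$ (Last and Penrose 2017, Chapter 18). It gives $\operatorname{var}H_\xi\le mE(\xi+1)^{-2}\le2/m$.

Every count $N(Q)$ has mean at least $e^{-2L}n\mu(Q)\ge\log n$. Thus $EY_Q$ is within $1/n$ of the value of $-\log\Pi_jp$ on $Q$. By independence and the Cauchy–Schwarz inequality,

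$$\operatorname{var}_f\bar f_\delta\le C\|K_\delta\|_2^2/n\le C/(n\delta^3).$$

Put $h=2^{-j}$, so that $h^2\le C\log n/n$. Since $Rf$ is bounded,

$$0\le\Pi_jRf+\log\Pi_jp\le C\,\Pi_j(Rf-\Pi_jRf)^2.$$

By (4) and Lemma 3, replacing $-\log\Pi_jp$ by $\Pi_jRf$ changes the integral against $K_\delta$ by at most $C\delta^{-2}h^{1+2\sigma}$. Finally,

$$\begin{aligned}\Big|\int K_\delta(Rf-\Pi_jRf)\,d\mu\Big|&\le\|K_\delta-\Pi_jK_\delta\|_2\,\|Rf-\Pi_jRf\|_2\\&\le Ch^{3/2+\sigma}\delta^{-5/2}\le C(h^2\delta^{-3}+\delta^{-2}h^{1+2\sigma}).\end{aligned}$$

The assumption on $\delta$ gives $h^2\delta^{-3}\le C(n\delta^3)^{-1/2}$. Hence the bias is at most $Cv_n(\delta)$.

*Case 2: $\gamma>0$.* The pilot $\tilde p$ has cells of side of order $n^{-1/4}$. Lemma 3 and the central moments of the Poisson law give

$$E_f|\tilde p(\ell)-p(\ell)|^{2k_0+2}\le Cn^{-\gamma(k_0+1)/2}\le C/n.$$

Put $I_k=\int c_kK_\delta p^k\,d\mu$. Taylor's formula and the Cauchy–Schwarz inequality show that

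$$E_f\Big(f_\delta(x)-\sum_{k=0}^{k_0}I_k\Big)^2\le C\|K_\delta\|_2^2/n\le C/(n\delta^3).$$

It remains to bound $\hat I_k-I_k$, conditionally on $N^0$.

Let $d_i=E_f\hat d_i^r$. By Lemma 3, $p=\sum_id_i$ with $\sum_i\|d_i\|_\infty<\infty$. Expand $p^k$ accordingly. The first two terms of (7) have total expectation

$$\int c_kK_\delta\{d_0^k+k(p-d_0)d_0^{k-1}\}\,d\mu.$$

This is the contribution to $I_k$ of the multi-indices with at most one non-zero entry. For any other $\mathbf i$, bound the two finest factors in $L_2$ and the others in $L_\infty$. Lemma 3 gives

$$\Big|\int c_kK_\delta\prod_rd_{i_r}\,d\mu\Big|\le C\,\mathsf B(\mathbf i).$$

If $\mathbf i\in\mathcal I_k$, the corresponding term of (7) is unbiased for this integral. To bound its variance, relabel the samples so that $i_1$ is the largest entry. Put

$$j_r=J+(i_r-1)_+,\qquad H=\prod_{r\ge2}\hat p^r_{j_r}.$$

We have $|\hat d^r_{i_r}|\le4\hat p^r_{j_r}$, and $H$ is constant on the cells of $\mathcal Q_{j_1}$. The contribution of a cell $Q\in\mathcal Q_J$ is therefore at most

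$$C\sup_Q|K_\delta|\cdot\frac1{n'}\int_QH\,dN^1$$

in absolute value. Since the samples are independent and $E_f(\hat p_j^r)^2\le1+4^j/n'$,

$$E_f\Big(\frac1{n'}\int_QH\,dN^1\Big)^2\le\Big(\mu(Q)+\frac1{n'}\Big)\int_QE_fH^2\,d\mu\le\frac{C\mu(Q)}n\,4^{i_2+\dots+i_k}.$$

Different cells contribute independently. Also $\sum_Q\mu(Q)\sup_QK_\delta^2\le C\delta^{-3}$, by the decay of $K$ and because $2^{-J}\le C\delta$. The variance is thus at most

$$C(n\delta^3)^{-1}4^{i_2+\dots+i_k}\le C\,\mathsf S^2(\mathbf i).$$

The same argument bounds the variances of the first two terms of (7) by $C/(n\delta^3)$. By Minkowski's inequality,

$$\{E_f(\hat I_k-I_k)^2\}^{1/2}\le C(n\delta^3)^{-1/2}+C\sum_{\mathbf i}\min\{\mathsf B(\mathbf i),\mathsf S(\mathbf i)\}.\tag{10}$$

Consider the multi-indices with $m$ non-zero entries, $2\le m\le k$. Each list $h_1\le\dots\le h_m$ arises from boundedly many of them. Put $g=(h_2\cdots h_m)^{1/(m-1)}$, $t=h_1/g$ and $r=g/\bar h_m$. Since $h_1\le h_2\le g$,

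$$\mathsf B(\mathbf i)\le\delta^{-2}\bar h_m^{\,a_m}\,t^{1/2}r^{a_m},\qquad\mathsf S(\mathbf i)=\delta^{-2}\bar h_m^{\,a_m}\,r^{1-m}.$$

Fix the non-negative integers $e_l=\log_2(h_l/h_1)$, $2\le l\le m$. Then $t=2^{-(e_2+\dots+e_m)/(m-1)}$ is fixed, and $r$ runs through a geometric progression of ratio two. Summing on each side of the point where the two bounds meet gives

$$\sum_r\min(t^{1/2}r^{a_m},r^{1-m})\le Ct^{(m-1)/(2(a_m+m-1))}.$$

This is summable over $e_2,\dots,e_m$. So the right-hand side of (10) is at most $Cv_n(\delta)$. $\square$

**Proof of Theorem 1.** By Lemma 2 and Chebyshev's inequality, for $C_1$ large, each estimator entering the median is within $\tilde v(\delta)$ of $f_\delta(x)$ with probability at least $3/4$. By Hoeffding's inequality, the event

$$|\tilde f_\eta-f_\eta(x)|\le\tilde v(\eta)\quad\text{for all }\eta\in\Delta_n$$

fails with probability at most $Cn^{-2}\log n$. Its complement contributes $o(1/n)$ to the risk, which is negligible since $v^2_{n/\log n}\ge1/n$.

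Work on this event. Fix $\delta\in\Delta_n$ and let $b=\sup_{\eta\le\delta}|f_\eta(x)-f(x)|$. If $\bar\delta\ge\delta$, the selection rule gives $|\tilde f_{\bar\delta}-f(x)|\le5\tilde v(\delta)+b$.

If $\bar\delta<\delta$, then $2\bar\delta\le\delta$ was rejected. For some $\eta\le\bar\delta$ we then have

$$4\tilde v(\eta)<|\tilde f_{2\bar\delta}-\tilde f_\eta|\le2\tilde v(\eta)+2b.$$

Hence $\tilde v(\bar\delta)\le\tilde v(\eta)<b$, and $|\tilde f_{\bar\delta}-f(x)|\le2b$. Truncation does not increase the error. $\square$

The lower bounds use textures made of long thin needles. On lines close to its axis, the rescaled Radon transform of a needle is approximately

$$\mathcal L\Psi(z)=\int\Psi(z_2-z_1y_2,\,y_2)\,dy_2,\qquad z=(z_1,z_2).$$

The next lemma gives two populations of needles. Their mean transmissions differ, while their correlations of orders $2,\dots,k-1$ agree exactly. Write $U^{\otimes m}(z^1,\dots,z^m)=\prod_iU(z^i)$.

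**Lemma 4.** *Let $k\ge2$ and $0<\rho_1<\rho_2$. There exist probability measures $\nu_0,\nu_1$ on a finite set of marks, a Schwartz function $X\ne0$ on $\mathbb R^2$, and $c_*>0$ with the following property. For all small $\varepsilon>0$ and each mark $\zeta$, there is a real Schwartz function $\Psi_\zeta$, vanishing for $y_2\notin[\rho_1,\rho_2]$ and with every Schwartz seminorm $O(\varepsilon)$, such that $U_\zeta=e^{-\mathcal L\Psi_\zeta}-1$ and $\nu=\nu_1-\nu_0$ satisfy*

$$\int U_\zeta\,\nu(d\zeta)=c_*\varepsilon^k|X|^{2k-2},\qquad\int U_\zeta^{\otimes m}\,\nu(d\zeta)=0\quad(2\le m<k).\tag{11}$$

*For $k=2$, $\nu_0$ can be concentrated on a mark with $\Psi_\zeta=0$.*

**Proof.** Let

$$\Gamma=\{(-\omega t,\omega):\omega\ge1,\ \rho_1\le t\le\rho_2\}.$$

Suppose that $\Lambda(z)=\int e^{i\langle\xi,z\rangle}g(\xi)\,d\xi$ is real, with $g$ a Schwartz function supported in $\Gamma\cup(-\Gamma)$. Set

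$$\Psi(y_1,y_2)=\int e^{i\omega y_1}|\omega|\,g(-\omega y_2,\omega)\,d\omega.\tag{12}$$

This is a real Schwartz function, and it vanishes for $y_2\notin[\rho_1,\rho_2]$. It depends linearly and continuously on $\Lambda$. The substitution $\xi=(-\omega y_2,\omega)$ shows that $\mathcal L\Psi=\Lambda$.

Let $\mathcal A$ be the space of Schwartz functions with spectrum in $\Gamma$. Since $\Gamma+\Gamma\subset\Gamma$, it is a closed algebra. Choose $X\ne0$ with spectrum in a small ball around an interior point $\xi_0$ of $\Gamma$. For $0\le j\le k-2$, the spectrum of $X^{k-1}\bar X^j$ lies near $(k-1-j)\xi_0$, which is also interior to $\Gamma$. If the ball is small enough, then for all $a,b\in\mathbb C$,

$$F_{a,b}=aX+bX^{k-1}\sum_{j=0}^{k-2}(-\bar a\bar X)^j\in\mathcal A.$$

For $\zeta=(a,b)$ with $|a|,|b|\le1$, put $F=F_{\varepsilon a,\varepsilon b}$. For small $\varepsilon$ we have $\|F\|_\infty\le1/2$. By Leibniz's rule, each Schwartz seminorm of $F^j$ is at most $C\varepsilon j^C2^{-j}$. The power series of $\log(1+F)$ therefore converges in $\mathcal A$, with seminorms $O(\varepsilon)$. Apply (12) to $\Lambda=-2\operatorname{Re}\log(1+F)$ to define $\Psi_\zeta$. Then

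$$U_\zeta=|1+F_{\varepsilon a,\varepsilon b}|^2-1.$$

Now $|1+F_{a,b}|^2-1$ is a polynomial in $a,\bar a,b,\bar b$ of degree at most $2k-2$. After deleting all monomials that contain $\bar a$ or $b$, there remains

$$(1+aX)\Big(1+\bar b\bar X^{k-1}\sum_{j=0}^{k-2}(-aX)^j\Big)-1=aX+\bar b\bar X^{k-1}+(-1)^ka^{k-1}\bar b\,|X|^{2k-2}.$$

Thus the coefficient of $a^{k-1}\bar b$ in $U_\zeta$ is $(-\varepsilon)^k|X|^{2k-2}$. In $U_\zeta^{\otimes m}$ with $2\le m<k$, this coefficient is zero. Indeed, a product of $m$ of the three displayed monomials has degree greater than $k$ if it uses the third, and degree $m<k$ otherwise.

Consider the real-valued polynomials on $\mathbb C^2=\mathbb R^4$ of degree at most $2k^2$. On this finite-dimensional space, take the linear functional equal to $(-1)^k$ times the real part of the coefficient of $a^{k-1}\bar b$. Evaluations at points with $|a|,|b|\le1$ span the dual space, so the functional is a finitely supported signed measure. It is non-zero and has total mass zero. A positive multiple of it is therefore a difference $\nu_1-\nu_0$ of probability measures. This proves (11).

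For $k=2$ one may instead take $\nu_0$ concentrated at $(0,0)$ and $\nu_1$ uniform on $(\pm1,0)$. $\square$

**Lemma 5.** *Let $k\ge2$ satisfy $D_k>D_1$. There are random functions $f^{(0)},f^{(1)}$ such that:*

(a) *each belongs to $\Sigma(\beta,\gamma,\sigma)$ with probability at least $7/8$;*

(b) *their values at $x$ are non-random and differ by $A$, where $A\ge cn^{-\beta/D_k}$ if $\gamma<\sigma$, and $A\ge cn^{-\beta/D_k}(\log n)^{-k}$ if $\gamma=\sigma$;*

(c) *the two marginal laws of $N$ are within $1/4$ in total variation.*

*Moreover, $f^{(1)}$ is constant on $\{|y-x|\le\rho\}$. If $k=2$, then $f^{(0)}$ is non-random and belongs to $\Sigma(\beta,0,1/4)$.*

**Proof.** Choose $\rho<\rho_1<\rho_2<\rho'<1-|x|$, and move the origin to $x$. The formula for $\mu$ is unchanged. The observed lines now have $|u|\le2$, and they include all lines meeting $\{|y|\le\rho'\}$.

*Step 1: the priors.* Let $\kappa>0$ be a small constant, on which the constants $C$ below do not depend. Put

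$$\delta=n^{-1/D_k},\quad h=\bar h_k,\quad q=h^{2(\sigma-\gamma)},\quad M=1+\frac{6\log n}{\log(e/q)},\quad\varepsilon=\frac{\kappa h^\gamma}M.$$

By (9), $h^{a_k}=\delta^{\beta+2}$. The assumption on $k$ gives $2\beta+3<D_k\le(2\beta+4)/a_k$. Together with the definition of $\bar h_k$, this yields

$$n^{-1}\le h\le n^{-1/2},\qquad n\delta^3\to\infty,\qquad q^2\delta^{-1}(nh^2\varepsilon^2)^k=(\kappa/M)^{2k}.\tag{13}$$

The number $M$ is bounded if $\gamma<\sigma$, and $M\le7\log n$ if $\gamma=\sigma$.

Let $\chi_0$ be a fixed smooth cut-off, equal to one near zero. For $\tau=(\theta,u)\in[0,2\pi)\times[-\delta,\delta]$ and a mark $\zeta$ from Lemma 4, define the needle

$$\psi_{\tau,\zeta}(y)=\chi_0(y_1)\Psi_\zeta(y_1/h,y_2),\qquad y_1=\langle y,s_\theta\rangle-u,\quad y_2=\langle y,s_{\theta+\pi/2}\rangle.$$

We take the support of $\chi_0$ so small that every needle is supported in the annulus $\rho<|y|<\rho'$.

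Let $\phi\ge0$ be smooth, radial and supported in $\{|y|\le1\}$, with $\phi(0)=1$. Then $R\phi(\theta,u)=w(u)$, where $w\ge0$ is smooth, even and supported in $[-1,1]$. Define

$$\lambda(d\tau)=\frac q{\delta h}\,w(u/\delta)\,d\theta\,du.$$

Its total mass is at most $Cq/h$. For $0\le t\le1$ let $\nu_t=\nu_0+t\nu$. Let $T_t$ be the sum of the needles $\psi_{\tau,\zeta}$ over a Poisson process with intensity $\lambda\otimes\nu_t$.

Fix a smooth image $f^\circ\in B(L/2)$, with Lipschitz constant at most $L/2$, that equals a positive constant on $\{|y|\le\rho'\}$. Put

$$f^{(t)}=f^\circ+(t-1)A\phi(\cdot/\delta)+T_t,\qquad A=2c_*\,qh\varepsilon^k\delta^{-2}\int|X|^{2k-2}.$$

Since $qh^{1+k\gamma}=h^{a_k}$, the number $A$ is a fixed multiple of $(\kappa/M)^k\delta^\beta$. This proves (b).

*Step 2: membership of the class.* For $y$ in the annulus, let

$$\mathcal O(y)=\sum\Big(1+\frac{|\langle y,s_\theta\rangle-u|}h\Big)^{-2},$$

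where the sum is over the needles. Then $|T_t|+h|\nabla T_t|\le C\varepsilon\mathcal O$.

For $|u|\le\rho/2$, the integral of a summand over $\theta$ is at most $Ch$. Thus $E\mathcal O(y)\le Cq$. The summands lie in $[0,1]$, so

$$E\mathcal O^2(y)\le Cq,\qquad Ee^{s\mathcal O(y)}\le\exp\{Cq(e^s-1)\}\quad(s>0).$$

Taking $e^s=e/q$ gives $P(\mathcal O(y)>M)\le Cn^{-6}$. The function $\mathcal O$ changes by a factor of at most four over a distance $h$. A union bound over an $h$-net of the annulus shows that the event $\Omega=\{\sup\mathcal O\le4M\}$ satisfies

$$P(\Omega^c)\le Cn^{-4}.\tag{14}$$

On $\Omega$,

$$\|T_t\|_\infty+h\|\nabla T_t\|_\infty\le C\kappa h^\gamma.$$

In particular $0\le f^{(t)}\le L$ on $\Omega$, if $\kappa$ is small. By Markov's inequality, with probability at least $15/16$,

$$\|T_t\|_2+h\|\nabla T_t\|_2\le C\varepsilon q^{1/2}\le C\kappa h^\sigma.$$

Recall that $\min(1,|y|/h)\le(|y|/h)^s$ for $0\le s\le1$. On the intersection of the two events, $T_t$ therefore satisfies (2) with $C\kappa$ in place of $L$.

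The bump $A\phi(\cdot/\delta)$ satisfies (2) and (3) with constant $C\kappa$, because $A\le C\kappa\delta^\beta$ and $\beta\ge\gamma$. The same holds with $(0,1/4)$ in place of $(\gamma,\sigma)$. Since $T_t$ vanishes on $\{|y|\le\rho\}$, we obtain (a). The last two assertions of the lemma also follow, using the special choice of $\nu_0$ for $k=2$.

*Step 3: the transmission of one needle.* Given $\tau=(\theta,u)$, write an observed line as $\ell=(\theta+\alpha,u')$ with $|\alpha|<\pi/2$, ignoring a null set. Put

$$z=\Big(\frac\alpha h,\frac{u'-u}h\Big),\qquad W_\tau(\ell)=(1+|z|)^{-4},\qquad V_{\tau,\zeta}=e^{-R\psi_{\tau,\zeta}}-1.$$

We claim that

$$|V_{\tau,\zeta}(\ell)-U_\zeta(z)|\le C\varepsilon hW_\tau(\ell),\qquad|U_\zeta(z)|\le C\varepsilon W_\tau(\ell).\tag{15}$$

The second bound is immediate. For the first, note that $|z|\le C/h$, so $h^5\le ChW_\tau(\ell)$. Removing $\chi_0$ changes every line integral by $O(\varepsilon h^5)$, by the rapid decay of $\Psi_\zeta$. With $\Lambda=\mathcal L\Psi_\zeta$, the line integral without $\chi_0$ is exactly

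$$\frac{\Lambda(z')}{\cos\alpha},\qquad z'=\Big(\frac{\tan\alpha}h,\ \frac{u'/\cos\alpha-u}h\Big).$$

If $|\alpha|>\pi/4$, both this quantity and $\Lambda(z)$ are $O(\varepsilon h^5)$.

If $|\alpha|\le\pi/4$, then $|z'-z|\le Chz_1^2\le C|z_1|$. On the segment from $z$ to $z'$, the first coordinate has modulus at least $|z_1|$. All points of the segment therefore have norm at least $c|z|$. Since $1/\cos\alpha-1\le Ch^2z_1^2$, the mean value theorem gives

$$|\Lambda(z')/\cos\alpha-\Lambda(z)|\le C\varepsilon h|z|^2(1+|z|)^{-6}.$$

Exponentiating proves (15). We also record that

$$W_\tau\le1,\qquad\int W_\tau\,d\mu\le Ch^2,\qquad\int W_\tau(\ell)\,d\theta\,du\le Ch^2.\tag{16}$$

*Step 4: the correlation functions.* Define

$$\mathcal M_m=\iint V_{\tau,\zeta}^{\otimes m}\,\nu(d\zeta)\lambda(d\tau),\qquad g=R[A\phi(\cdot/\delta)].$$

On a line $\ell$ with offset $u_\ell$, we have $g(\ell)=A\delta\,w(u_\ell/\delta)$. As $\theta$ runs over the circle, $\alpha$ runs twice over $(-\pi/2,\pi/2)$, once with $u'=u_\ell$ and once with $u'=-u_\ell$. By (11) and (15),

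$$\mathcal M_1(\ell)=\frac{qh}\delta\sum_\pm\int_{|z_1|<\pi/(2h)}w\Big(\frac{\pm u_\ell-hz_2}\delta\Big)\Big\{c_*\varepsilon^k|X(z)|^{2k-2}+O\Big(\frac{\varepsilon h}{(1+|z|)^4}\Big)\Big\}dz.$$

As a function of $\ell$, the factor involving $w$ has $L_2(\mu)$ norm at most $C\delta^{1/2}$. Its distance in that norm from $w(u_\ell/\delta)$ is at most $Ch|z_2|\delta^{-1/2}$. Also, the integral of $|X|^{2k-2}$ over $|z_1|\ge\pi/(2h)$ is $O(h)$. By the choice of $A$, the main term equals $g$. Minkowski's inequality and (13) give

$$n\|\mathcal M_1-g\|_2^2\le Cnh^4\delta^{-3}\le C/(n\delta^3)\to0.\tag{17}$$

For $m\ge2$, (16) gives

$$\begin{aligned}\Big\|\int W_\tau^{\otimes m}\lambda(d\tau)\Big\|_2^2&=\iint\langle W_\tau,W_{\tau'}\rangle^m\lambda(d\tau)\lambda(d\tau')\\&\le(Ch^2)^{m-1}\cdot\frac{Cq}h\cdot\frac{Cqh^4}{\delta h}\le\frac{q^2}\delta(C'h^2)^m.\end{aligned}$$

By (15), $|\int V_{\tau,\zeta}^{\otimes m}\nu(d\zeta)|\le(C\varepsilon)^mW_\tau^{\otimes m}$. For $2\le m<k$, the cancellation in (11) improves this bound by a factor $Ch$. Using (13) and $nh^2\varepsilon^2\le1$, we obtain

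$$\sum_{m\ge2}\frac{n^m}{m!}\|\mathcal M_m\|_2^2\le\frac{Ch^2}\delta+\frac{Cq^2}\delta(nh^2\varepsilon^2)^k\le o(1)+C\kappa^{2k}.\tag{18}$$

*Step 5: total variation.* Relative to a Poisson process with intensity $n\mu$, the law of $N$ has density

$$\mathbb L_f=\exp\Big(n\int(1-p)\,d\mu\Big)\prod_{\ell\in N}p(\ell).$$

This makes sense also if $f$ takes negative values.

The number of needles is Poisson, with a mean independent of $t$. Given that number, the needles are independent, with a common law that is affine in $t$. For fixed $N$, the likelihood and its derivative along the bump grow at most exponentially in the number of needles. We may therefore differentiate term by term, which gives the usual perturbation formula for Poisson processes:

$$\frac d{dt}E\,\mathbb L_{f^{(t)}}=E[\mathbb L_{f^{(t)}}\mathcal S_{f^{(t)}}],\qquad\mathcal S_f=\iint\frac{\mathbb L_{f+\psi_{\tau,\zeta}}}{\mathbb L_f}\,\nu(d\zeta)\lambda(d\tau)-I(g).$$

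Here $E$ refers to the prior, and $I(g)=\int g\,(dN-np\,d\mu)$. The total variation distance in (c) is thus at most

$$\frac12\int_0^1E\,E_{f^{(t)}}|\mathcal S_{f^{(t)}}|\,dt.\tag{19}$$

The likelihood ratio in $\mathcal S_f$ equals $\mathcal E(V_{\tau,\zeta})$, where

$$\mathcal E(V)=e^{-n\int Vp\,d\mu}\prod_{\ell\in N}(1+V(\ell)).$$

The generating functional of the Poisson process gives

$$E_f\mathcal E(V)\mathcal E(V')=e^{n\int VV'p\,d\mu},\qquad E_f\mathcal E(V)I(g)=n\!\int Vgp\,d\mu,\qquad E_fI(g)^2=n\!\int g^2p\,d\mu.$$

Expand the exponential and recall that $\nu$ has mass zero. This yields

$$E_f\mathcal S_f^2=n\int(\mathcal M_1-g)^2p\,d\mu+\sum_{m\ge2}\frac{n^m}{m!}\int\mathcal M_m^2\,p^{\otimes m}d\mu^{\otimes m}.$$

On $\Omega$ we have $p\le1$. By (17) and (18), the right-hand side is then at most $C\kappa^{2k}+o(1)$.

On $\Omega^c$ we use the crude bound

$$E_f|\mathcal S_f|\le Cq/h+\Big(n\int g^2p\,d\mu\Big)^{1/2}.$$

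By (15) and (16), the prior mean of the intensity satisfies

$$Ep(\ell)\le\exp\Big(\iint|V_{\tau,\zeta}(\ell)|\,\nu_t(d\zeta)\lambda(d\tau)\Big)\le e^{Ch/\delta}\le C.$$

By (14) and the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(n^{-3/2})$ to (19). Hence (19) is at most $C\kappa^k+o(1)$. Taking $\kappa$ small proves (c). $\square$

**Proof of Theorem 2.** For the upper bounds, take $\delta=n^{-1/D}$, which is allowed in Lemma 2 since $D>3$. If $\gamma>0$, then (9) gives $v_n(\delta)\le\delta^\beta$. If $\gamma=0$, then (6) gives $v_n(\delta)\le C\delta^\beta\log n$, and the logarithm is absent when $\sigma>\sigma^*$. Lemma 2 and (5) give the stated upper bounds. The bounds for $f^*(x)$ follow in the same way from Theorem 1, with $\delta\in\Delta_n$ of order $(\log n/n)^{1/D}$.

For the lower bounds, first let $\delta=n^{-1/D_1}$. Compare $f^\circ$ with $f^\circ+\kappa\delta^\beta\phi((\cdot-x)/\delta)$, where $f^\circ$ and $\phi$ are as in Lemma 5. Both belong to $\Sigma$ for small $\kappa$. If $p_0,p_1$ are their transmissions, the $\chi^2$ divergence between the two laws is

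$$\exp\Big(n\int\frac{(p_1-p_0)^2}{p_0}\,d\mu\Big)-1\le\exp(C\kappa^2n\delta^{2\beta+3})-1=e^{C\kappa^2}-1.$$

The two-point argument gives $\mathcal R_n(\Sigma)\ge cn^{-2\beta/D_1}$. This settles all cases with $D=D_1$.

Now let $D_k>D_1$, and take the priors of Lemma 5. An estimator $\hat T$ defines a test, by choosing the nearer of $f^{(0)}(x)$ and $f^{(1)}(x)$. By (c), the two error probabilities sum to at least $3/4$. By (a), functions outside $\Sigma$ account for at most $1/4$ of this sum. Hence

$$\sup_{f\in\Sigma}P_f(|\hat T-f(x)|\ge A/2)\ge\frac14,\qquad\text{so that}\qquad\mathcal R_n(\Sigma)\ge\frac{A^2}{16}.\tag{20}$$

If $\gamma>0$, choose $k$ with $D_k=D$ and use (b). If $\gamma=0$ and $D>D_1$, then $D_k$ increases to $D$. A sufficiently large fixed $k$ then gives (iii). $\square$

**Proof of Theorem 3.** The condition on $\sigma$ means that $D_2>D_1$. Apply Lemma 5 with $k=2$. Then $f^{(0)}\in\Sigma_1$. The function $f^{(1)}$ is constant on $\{|y-x|\le\rho\}$, so it belongs to $\Sigma_2$ with probability at least $7/8$, whatever the value of $\beta'$. The argument leading to (20) gives the stated lower bound.

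By Theorem 2,

$$\mathcal R_n(\Sigma_1)\le Cn^{-2\beta/(2\beta+3)},\qquad\mathcal R_n(\Sigma_2)\le Cn^{-2\beta'/(2\beta'+4)}(\log n)^2.$$

Under the last condition of the theorem, both exponents are strictly larger than $2\beta/D_2$. $\square$
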